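# Differentially Private Personalized PageRank with Near-Optimal Error via Stopped Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) measures how close the nodes of a graph are to a source node, and a PPR vector can reveal individual edges. The known accuracy guarantees for edge-private PPR require every node to have degree at least $D$. For teleport probability $\alpha$, they give entrywise error $O(\frac{\log n}{\varepsilon\alpha D})$ under $\varepsilon$-differential privacy (DP) and $O(\frac{\log n}{\varepsilon\alpha D^2})$ under joint $\varepsilon$-DP.

We give pure DP algorithms with accuracy guarantees on every graph. When the minimum degree is $D$, their errors are $\tilde O(\frac{\alpha}{\varepsilon D}+\frac1{\varepsilon\alpha D^3})$ and $\tilde O(\frac1{\varepsilon D^2}+\frac1{\varepsilon\alpha D^3})$, respectively. Up to logarithms, this improves the known bounds by factors of $\min\{1/\alpha,D\}^2$ and $\min\{1/\alpha,D\}$. We prove that the joint bound is nearly optimal in all of $\alpha$, $D$ and $\varepsilon$ whenever it is nontrivial, and that the other bound is nearly optimal for constant $\varepsilon$. We also release the PPR vectors of all $n$ sources under one privacy budget.

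## 1 Introduction

The Personalized PageRank vector of a source $s$ [9] is the distribution of the endpoint of a random walk that starts at $s$ and runs for about $1/\alpha$ steps. It is used in ranking, in graph neural networks [8] and in local clustering [1], where $\alpha$ is often small.

When edges represent personal relationships, publishing such a vector raises a privacy problem. Edge-level differential privacy [4] addresses it by requiring that adding or deleting an edge change the probability of any event by a factor of at most $e^\varepsilon$. In personalized applications, the vector of $s$ is shown only to $s$, who already knows its own edges. Joint DP [11] then asks us to protect only the other edges.

Epasto, Mirrokni, Perozzi, Tsitsulin and Zhong [7] gave the first private PPR algorithms. They cap the flow along each edge in the push algorithm and add Laplace noise to the output. Their main result [7, Lemma 4.4 and Corollary 4.6] gives the errors quoted in the abstract, once the dependence on $\alpha$ and $\varepsilon$ is written out. Wei, Chien and Li [16] later added noise inside the diffusion. They prove Rényi privacy bounds and assess accuracy experimentally. To our knowledge, the accuracy guarantees of [7] are still the best available.

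Those guarantees have three limitations. A single node of degree one, anywhere in the graph, makes them vacuous. They deteriorate as $1/\alpha$, whereas the tightness examples in [7] fix $\alpha=1/2$. Finally, they protect against one source at a time, and not against users who pool their outputs.

### 1.1 Our results and outline

Our main result (Theorem 4.4) bounds the error on **every graph**. For any integer parameters $D$ and $\kappa$, the error is
$$\tilde O\Big(\frac{\kappa}{\varepsilon\, d(s)D}\Big)\ \text{ under joint DP},\qquad \tilde O\Big(\frac{\kappa\,(\alpha+1/D)}{\varepsilon\, d(s)}\Big)\ \text{ under DP},$$
plus two local bias terms. The first is at most the fraction of neighbors of $s$ with degree below $D$. The second is the probability that the walk from $s$ visits some node more than $\kappa$ times. Thus the noise depends on how often the walk revisits a node, rather than on its length. In the joint case, the best $D$ can be chosen privately.

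For graphs of minimum degree $D$ we obtain the following comparison. Every entry should be capped at $1/D$, an error that can be achieved without looking at the graph. *Fully joint* DP is the original notion of [11], which allows collusion.

| Privacy | Error in [7] | Our error | Our lower bound |
|---|---|---|---|
| DP | $\frac{\log n}{\varepsilon\alpha D}$ | $\tilde O\big(\frac{\alpha}{\varepsilon D}+\frac{1}{\varepsilon\alpha D^3}\big)$ | $\frac{\alpha}{D}+\frac1{\varepsilon D^2}+\frac1{\varepsilon\alpha D^3}$ |
| joint DP | $\frac{\log n}{\varepsilon\alpha D^2}$ | $\tilde O\big(\frac1{\varepsilon D^2}+\frac1{\varepsilon\alpha D^3}\big)$ | $\frac1{\varepsilon D^2}+\frac1{\varepsilon\alpha D^3}$ |
| fully joint DP | not treated | $O\big(\frac{\log n}{\varepsilon\alpha D^{3/2}}\big)$ | $\frac{\alpha}{D^{3/2}}$ |

For example, take $\alpha=1/D$ and $\varepsilon=1$. Neither bound of [7] beats the trivial error $1/D$, while we obtain $\tilde O(1/D^2)$ under both DP and joint DP.

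We also gain when $\alpha$ is constant. Theorems 3.5 and 5.1 recover both bounds of [7], with the same single logarithm, and drop the minimum-degree assumption. Theorem 5.1 does so for all $n$ sources at once.

Several ingredients come from earlier work. Capping mass in proportion to degree is from [7]. Reversibility is a standard tool for undirected PPR [13], and rerouting walks after an edge update appears in [2]. Durfee, Gao, Goranci and Peng [3] stop walks at random terminals and bound how many of them meet an edge. Random elimination orders are used in Laplacian solvers [12], and truncation thresholds are selected privately in [15]. Our new step is a private back-substitution: we release the PPR vector in batches and use the entries already released as boundary values for the rest.

Section 3 proves a sensitivity bound for stopped walks. Section 4 gives the main algorithm, and Section 5 treats all sources together. The lower bounds are in Appendix A.

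## 2 Preliminaries

Graphs are simple and undirected, with node set $V=[n]$, $n\ge2$, and edge set $E$. We write $d(v)$ for the degree, $u\sim v$ for adjacency, and $e_v$ for a standard basis vector. The map $\mathrm{clip}_I$ sends a number to the nearest point of the interval $I$.

Throughout, $0<\varepsilon\le1$, $0<\alpha<1$ and $L=\lceil\log_2(n/\alpha)\rceil$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $L$. "With high probability" (w.h.p.) means with probability $1-O(1/n)$. *Error* means $\ell_\infty$ distance to the exact PPR vector.

**Fact 2.1.** If $Y\sim\mathrm{Lap}(\lambda)$, then $\Pr[|Y|>\lambda x]=e^{-x}$. If $S$ is a sum of independent Laplace variables whose squared scales add up to at most $\nu^2$, then $\Pr[|S|>\sqrt2\,\nu x]\le2e^{1-x}$.

The second claim follows from $\mathbb E e^{\mu Y}\le e^{2\mu^2\lambda^2}$, valid for $\mu^2\lambda^2\le1/2$, by taking $\mu=1/(\sqrt2\nu)$.

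### 2.1 Personalized PageRank

Let $P$ be the transition matrix of the simple random walk, which stays put at isolated nodes. As in [7], the PPR vector solves $p_s=\alpha e_s+(1-\alpha)p_s(I+P)/2$. Equivalently,
$$p_s=\beta e_s+\gamma\,p_sP,\qquad \beta=\frac{2\alpha}{1+\alpha}\in[\alpha,2\alpha],\qquad\gamma=1-\beta .$$
By *the walk* we mean $X=(X_0,\dots,X_\tau)$, which at each time stops with probability $\beta$ and otherwise moves according to $P$. Then $p_s(t)=\Pr_s[X_\tau=t]$ and $\mathbb E[\tau+1]=1/\beta$. We fix $R=\lceil4L/\beta\rceil$, so that $\Pr[\tau>R]\le n^{-4}$.

Accuracy statements assume $d(s)\ge1$. Conditioning on the first step gives
$$p_s=\beta e_s+\frac{\gamma}{d(s)}\,q,\qquad q=\sum_{u\sim s}p_u. \tag{1}$$

**Fact 2.2.**

(a) *Reversibility.* For every sequence $(v_0,\dots,v_k)$,
$$d(v_0)\Pr\nolimits_{v_0}[X\text{ begins with }(v_0,\dots,v_k)]=d(v_k)\Pr\nolimits_{v_k}[X\text{ begins with }(v_k,\dots,v_0)].$$
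The same holds with "equals" in place of "begins with".

(b) If the minimum degree is at least $D$, then $q(t)/d(s)\le1/D$ for all $t$. In particular, $\beta e_s$ has error at most $1/D$. Moreover, the walk from $v$ makes at most $1+1/(\alpha D)$ visits to $v$ in expectation.

For (a), along a path with $k\ge1$ steps both sides equal $\gamma^k/(d(v_1)\cdots d(v_{k-1}))$. Part (b) holds because all entries of $P^k$ are at most $1/D$ when $k\ge1$.

### 2.2 Differential Privacy

**Definition 2.3.** An algorithm $\mathcal A$ is *$\varepsilon$-DP* if $\Pr[\mathcal A(G)\in S]\le e^\varepsilon\Pr[\mathcal A(G')\in S]$ for all events $S$ and all $G,G'$ that differ in one edge. Following [7], an algorithm for the source $s$ is *joint $\varepsilon$-DP* if this holds whenever that edge is not incident to $s$. An algorithm with one output per node is *fully joint $\varepsilon$-DP* if, whenever the edge is $\{x,y\}$, this holds for the tuple of outputs of all nodes other than $x$ and $y$.

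Privacy is always required on all graphs. The *sensitivity* of a function is its largest $\ell_1$ change under one edge change. For *joint sensitivity*, the edge must avoid $s$. Our joint algorithms return $e_s$ when $s$ is isolated.

**Theorem 2.4** ([4, 5, 14]). The following hold for both DP and joint DP, with the corresponding notion of sensitivity.

1. Adding independent $\mathrm{Lap}(\Delta/\varepsilon)$ noise to each coordinate of a function of sensitivity $\Delta$ is $\varepsilon$-private.
2. Privacy parameters add under adaptive composition and are preserved by post-processing.
3. Given $n$ scores, each of sensitivity $\Delta$, the exponential mechanism is $\varepsilon$-private. With probability at least $1-1/n$, it returns an index whose score is within $4\Delta\ln(n)/\varepsilon$ of the minimum.

We will use the *noisy degrees* $w(v)=\mathrm{clip}_{[1,n]}(d(v)+\mathrm{Lap}(4/\varepsilon))$. They are $\varepsilon/2$-DP, and w.h.p.
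$$|w(v)-d(v)|\le\theta:=8\ln(n)/\varepsilon\quad\text{for all }v. \tag{2}$$
The next lemma controls division by a noisy degree. It is proved in Appendix B.

**Lemma 2.5.** Let $d,w\ge1$, $|w-d|\le\theta$, $x\ge0$, $h>0$ and $a\in\mathbb R$. Then
$$\big|\mathrm{clip}_{[0,h]}(a/w)-x\big|\le\frac{2(|a-dx|+\theta h)}{d}+3(x-h)_+ .$$

## 3 Warm-Up: Bounded Sensitivity without a Degree Assumption

We begin by showing that walk expectations have low sensitivity on every graph, once they are multiplied by the degree of the starting node.

**Definition 3.1 (Stopped walk).** Fix disjoint sets $U,B\subseteq V$ and a budget $N\in\{1,2,\dots,\infty\}$. A sequence of nodes is *live* if it has at most $R$ steps, no entry in $B$, and at most $N$ entries in $U$, counted with multiplicity. Fix *terminal payoffs* $\phi(v)$ for $v\in V$ and *boundary payoffs* $z(v)$ for $v\in B$. Payoffs may be scalars or vectors.

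Run the walk from $t\in U$. If $X$ is live, it pays $\phi(X_\tau)$. Otherwise, let $k$ be the first time at which $(X_0,\dots,X_k)$ is not live. The walk pays $z(X_k)$ if $X_k\in B$, and $0$ otherwise. We write $F(t)$ for the expected payoff.

For scalar payoffs, dynamic programming over (node, time, number of visits to $U$) computes $F$ in $O(RN(n+|E|))$ time. When $N=\infty$, the counter and the factor $N$ can be dropped.

**Lemma 3.2 (Sensitivity of stopped walks).** Let $G'$ be $G$ with the edge $\{x,y\}$ added, and let primes denote quantities in $G'$. Use the same $U,B,N,z$ in both graphs, and terminal payoffs $\phi$ and $\phi'$. Suppose all payoffs have $\ell_1$ norm at most $T$, and put $N_*=\min\{N,1/\beta\}$. Then
$$\sum_{t\in U}\|d(t)F(t)-d'(t)F'(t)\|_1\le2T+N_*\Big(4T+\beta\sum_v d(v)\|\phi(v)-\phi'(v)\|_1\Big).$$

*Proof.* Only two degrees change, so the left side is at most $2T+\sum_{t\in U}d(t)\|F(t)-F'(t)\|_1$.

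Fix $t$ with $d(t)\ge1$, and couple the two walks from $t$. They share their stopping coins. While they are together, they make the same moves, with one exception: when moving from $v\in\{x,y\}$, the walk in $G'$ takes the new edge with probability $1/(d(v)+1)$.

The payoffs can differ in only two ways. The walks may separate while their common prefix is live, which costs at most $2T$. Or they may stop together at a node $v$ while still live, which costs $\|\phi(v)-\phi'(v)\|_1$. Define, for the walk in $G$,
$$m(t,v)=\sum_{k\ge0}\Pr\nolimits_t[\tau\ge k,\ X_k=v,\ (X_0,\dots,X_k)\text{ is live}].$$
Then
$$\|F(t)-F'(t)\|_1\le\sum_{v\in\{x,y\}}\frac{2T\,m(t,v)}{d(v)+1}+\beta\sum_v m(t,v)\|\phi(v)-\phi'(v)\|_1. \tag{3}$$

A sequence is live exactly when its reversal is live. Fact 2.2(a) therefore gives $d(t)m(t,v)=d(v)m(v,t)$. The sum $\sum_{t\in U}m(v,t)$ is the expected number of visits to $U$ that the walk from $v$ makes while live. It is at most $N$, and at most $\mathbb E[\tau+1]=1/\beta$. Hence
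$$\sum_{t\in U}d(t)m(t,v)\le d(v)N_* .$$
Multiplying (3) by $d(t)$ and summing over $t\in U$ completes the proof. ∎

To apply the lemma to $p_s$, choose an integer $D\in[n]$, which need not be the minimum degree. Set
$$\phi_D(u)=\frac{\mathbf 1[u\sim s]}{\max\{d(u),D\}},\qquad q_D=\sum_{u\sim s}\min\Big\{1,\frac{d(u)}D\Big\}p_u,\qquad b_s(D)=\frac1{d(s)}\sum_{u\sim s}\Big(1-\frac{d(u)}D\Big)_+ .$$
Then $\|q-q_D\|_1=d(s)\,b_s(D)$. For any set $\mathcal S$ of sequences that is closed under reversal, Fact 2.2(a) gives
$$d(t)\,\mathbb E_t\big[\phi_D(X_\tau)\mathbf 1[X\in\mathcal S]\big]=\sum_{u\sim s}\min\Big\{1,\frac{d(u)}D\Big\}\Pr\nolimits_u[X_\tau=t,\ X\in\mathcal S]. \tag{4}$$
In particular, $q_D(t)=d(t)\,\mathbb E_t[\phi_D(X_\tau)]$.

**Corollary 3.3.** Take terminal payoffs $\phi_D$ and fixed boundary payoffs in $[0,1/D]$. The vector $(d(t)F(t))_{t\in U}$ has joint sensitivity at most $8N_*/D$, and sensitivity at most $N_*(8/D+\beta)$.

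*Proof.* Apply Lemma 3.2 with $T=1/D$, and note that $N_*\ge1$.

If the new edge avoids $s$, then $\phi_D$ can change only at an endpoint $v$ with $d(v)\ge D$. There, $d(v)|\phi_D(v)-\phi'_D(v)|\le1/(d(v)+1)\le1/D$. The sum over $v$ in the lemma is thus at most $2/D$.

If the new edge is $\{s,x\}$, only $\phi_D(x)$ changes, from $0$ to at most $1/(d(x)+1)$. The sum is then at most $1$. ∎

In the joint case, $D$ can be selected privately. The proof is in Appendix B.

**Lemma 3.4.** Let $K\ge32\ln(n)/\varepsilon$. There is a joint $\varepsilon/2$-DP algorithm that w.h.p. returns $\hat D\in[n]$ minimizing $\frac{K}{d(s)D}+b_s(D)$ over $D\in[n]$ up to a factor of $10$.

**Theorem 3.5.** There is a joint $\varepsilon$-DP algorithm that, on every graph, w.h.p. has error
$$O\Big(\min_{D\in[n]}\Big\{\frac{\log n}{\varepsilon\alpha\,d(s)D}+b_s(D)\Big\}\Big).$$

*Proof.* Choose $D$ by Lemma 3.4 with $K=32\ln(n)/(\varepsilon\alpha)$. Take $U=V$, $B=\emptyset$, $N=\infty$ and payoffs $\phi_D$. Release $a(t)=d(t)F(t)+\mathrm{Lap}(16/(\beta D\varepsilon))$, and output $\beta e_s+\gamma a/d(s)$. This is private by Corollary 3.3, since protected edges do not change $d(s)$.

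Applying (4) to the sequences with more than $R$ steps gives $|d(t)F(t)-q_D(t)|\le d(s)n^{-4}$. The noise is $O(\log n/(\varepsilon\alpha D))$ w.h.p. The bound now follows from (1). ∎

## 4 Private Back-Substitution with Near-Optimal Error

We first explain the idea. An edge joining two cliques of size about $D$ can move PPR mass of order $1/(\alpha D^2)$. Calibrating the noise to the $\ell_1$ sensitivity of the whole vector must pay this amount in every coordinate. Yet the mass is spread over a clique, so each coordinate changes much less.

To exploit this, we release the vector in batches. Once the values on a set $B$ are public, a walk can stop upon reaching $B$ and use the value there. By Lemma 3.2, the next batch $U$ pays only for visits to $U$ made before reaching $B$. We assign random levels so that a walk meets few distinct nodes of $U$ in that time. We also process high degrees first, because the error at $t$ is eventually multiplied by $d(t)$.

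**Algorithm 1: DPBackSubstitution$(G,s,\alpha,\varepsilon,D,\kappa,\textit{type})$**

*Input:* integers $D\in[n]$ and $\kappa\ge1$, and $\textit{type}\in\{\textit{joint},\textit{non-joint}\}$.

1. Compute the noisy degrees $w$. The *class* of $v$ is $\lfloor\log_2w(v)\rfloor$.
2. Give each node an independent *level*, equal to $j\ge0$ with probability $2^{-j-1}$.
3. Group the nodes by (class, level). List the nonempty groups as $U_1,\dots,U_M$, by decreasing class and then by decreasing level. Let $B_i=U_1\cup\dots\cup U_{i-1}$.
4. Set $N=6L\kappa$. Set $\Delta=8N/D$ if the type is *joint*, and $\Delta=N(8/D+\beta)$ otherwise.
5. For $i=1,\dots,M$:
   - Compute the function $F_i$ of Definition 3.1 for $U_i,B_i,N$, with terminal payoffs $\phi_D$ and boundary payoffs $z$.
   - For each $t\in U_i$, set $a(t)=d(t)F_i(t)+\mathrm{Lap}(2M\Delta/\varepsilon)$ and $z(t)=\mathrm{clip}_{[0,1/D]}(a(t)/w(t))$.
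6. If the type is *joint*, output $\beta e_s+\gamma a/d(s)$. Otherwise output $\beta e_s+\mathrm{clip}_{[0,\beta\kappa]}(\gamma a/w(s))$, clipping each entry.

**Lemma 4.1.** Algorithm 1 is joint $\varepsilon$-DP for type *joint*, and $\varepsilon$-DP for type *non-joint*.

*Proof.* Steps 1–3 are $\varepsilon/2$-DP and determine $M$ and the batches. Given all earlier releases, the boundary payoffs of round $i$ are fixed numbers in $[0,1/D]$. By Corollary 3.3, that round is $\varepsilon/(2M)$-private, for every choice of levels. Step 6 is post-processing, except that the joint version uses $d(s)$, which protected edges do not change. ∎

For the accuracy analysis, let $\mathcal E$ be the event that the following three conditions hold:

- the bound (2) holds;
- every level is less than $2L$;
- every noise variable in Step 5 has magnitude at most $\eta:=4M\Delta\ln(n)/\varepsilon$.

Each condition fails with probability at most $1/n$. There are at most $2L$ classes, so $M\le4L^2$ on $\mathcal E$. Note also that $\theta/D\le\eta$.

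Define the *noiseless values* $\bar z$ batch by batch. For $t\in U_i$, let $\bar z(t)$ be the expected payoff in round $i$ when the boundary payoffs are $\bar z$ instead of $z$. All these values lie in $[0,1/D]$. We first bound how the noise accumulates.

**Lemma 4.2.** On $\mathcal E$, we have $|a(t)-d(t)\bar z(t)|\le18L\eta$ for all $t$.

*Proof.* Let $c_i$ be the class of $U_i$. Let $\rho_i=\max_{v\in B_i}|z(v)-\bar z(v)|$, with $\rho_1=0$.

Fix $t\in U_i$. The quantities $F_i(t)$ and $\bar z(t)$ are expectations over the same walk and differ only in the boundary payoffs. Hence $|F_i(t)-\bar z(t)|\le\min\{\rho_i,1/D\}$. Since $F_i(t)\in[0,1/D]$, clipping can only bring $a(t)/w(t)$ closer to it. Thus
$$|z(t)-F_i(t)|\le\frac{|a(t)-w(t)F_i(t)|}{w(t)}\le\frac{\eta+\theta/D}{w(t)}\le2\eta\,2^{-c_i}.$$
It follows that $\rho_{i+1}\le\rho_i+2\eta\,2^{-c_i}$.

Each class contains at most $2L$ batches, and the classes come in decreasing order. Since $w(t)<2^{c_i+1}$,
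$$\rho_i\le4L\eta\sum_{c\ge c_i}2^{-c}=8L\eta\,2^{-c_i}\le\frac{16L\eta}{w(t)}.$$
Finally, using $d(t)\le w(t)+\theta$,
$$|a(t)-d(t)\bar z(t)|\le\eta+w(t)\rho_i+\theta/D\le18L\eta.\qquad∎$$

Next we bound the mass lost by cutting walks off. Define
$$r_s(\kappa)=\Pr\nolimits_s[\text{some node occurs more than }\kappa\text{ times in }X].$$

**Lemma 4.3.** With high probability,
$$\frac{\gamma}{d(s)}\sum_t|q_D(t)-d(t)\bar z(t)|\le r_s(\kappa)+O(n^{-3}).$$

*Proof.* Call a sequence *good* if it has at most $R$ steps and, for every $i$, each contiguous piece that avoids $B_i$ has at most $N$ entries in $U_i$. Call it *bad* otherwise. Reversals and contiguous pieces of good sequences are good.

*Reduction to bad walks.* We claim that
$$\mathbb E_t\big[\phi_D(X_\tau)\mathbf 1[X\text{ good}]\big]\le\bar z(t)\le\mathbb E_t[\phi_D(X_\tau)]. \tag{5}$$
We use induction on the batch $U_i$ containing $t$. Let $\sigma$ be the first time the walk is in $B_i$, with $\sigma=\infty$ if there is none. By definition,
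$$\bar z(t)=\mathbb E_t\big[\phi_D(X_\tau)\mathbf 1[X\text{ live}]\big]+\mathbb E_t\big[\bar z(X_\sigma)\mathbf 1[\sigma\le\tau,\ (X_0,\dots,X_{\sigma-1})\text{ live}]\big].$$
The two events are disjoint, and from time $\sigma$ on the walk is a fresh walk from $X_\sigma\in B_i$. The induction hypothesis therefore gives the upper bound in (5). For the lower bound, a good walk that avoids $B_i$ is live. A good walk that meets $B_i$ is live before time $\sigma$, and its remainder from time $\sigma$ is good. Applying the induction hypothesis to that remainder proves the claim.

By (4) and (5), the quantity in the lemma is at most $\frac{\gamma}{d(s)}\sum_{u\sim s}\Pr_u[X\text{ bad}]$.

*Probability of a bad walk.* Assume all levels are less than $2L$, which holds w.h.p. Since $N=6L\kappa$, a bad walk satisfies one of the following:

1. $\tau>R$.
2. Some node occurs more than $\kappa$ times.
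3. $\tau\le R$, and for some batch $U_i$ of level less than $2L$, some piece that avoids $B_i$ contains more than $6L$ distinct nodes of $U_i$.

Case 1 contributes at most $n^{-4}$. Case 2 contributes at most $r_s(\kappa)$, because the walk from $s$ moves to each neighbor $u$ with probability $\gamma/d(s)$ and then continues as a walk from $u$.

For Case 3, fix the classes and a sequence with at most $R$ steps, leaving the levels random. Fix a starting position, a class $c$ and a level $j<2L$. List the distinct nodes of class $c$ and level at least $j$, in order of first appearance from that position. Nodes of class $c$ and level greater than $j$ lie in earlier batches. So if Case 3 occurs for this position, class and level, the first $6L$ listed nodes all have level exactly $j$.

Condition on the set of nodes with level at least $j$. This determines the list, and each listed node has level exactly $j$ independently with probability $1/2$. By a union bound, Case 3 has probability at most
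$$(R+1)\cdot4L^2\cdot2^{-6L}\le\frac{24L^3}{\alpha}\,2^{-6L}\le96\,n^{-4}.$$
Here we used $R+1\le6L/\alpha$, $\max\{n,1/\alpha\}\le2^L$ and $L^3\le4\cdot2^L$.

Now average over the walk and over $u\sim s$, and apply Markov's inequality to the levels. With probability at least $1-1/n$, Case 3 contributes at most $96n^{-3}$. ∎

We can now state the main theorem.

**Theorem 4.4 (DP and joint DP PPR on every graph).** Let $D\in[n]$ and $\kappa\ge1$ be integers. Algorithm 1 is joint $\varepsilon$-DP (resp. $\varepsilon$-DP). On every graph, w.h.p. it runs in $\tilde O(\kappa(n+|E|)/\alpha)$ time and has error
$$O\Big(\frac{L^5\kappa}{\varepsilon\,d(s)D}+b_s(D)+r_s(\kappa)\Big)\qquad\text{(joint)},$$
$$O\Big(\frac{L^5\kappa\,(\alpha+1/D)}{\varepsilon\,d(s)}+b_s(D)+r_s(\kappa)\Big)\qquad\text{(non-joint)}.$$
Moreover, there is a joint $\varepsilon$-DP algorithm that is not given $D$ and w.h.p. attains the minimum of the joint bound over $D\in[n]$.

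*Proof.* Privacy is Lemma 4.1. The running time is that of $M\le4L^2$ dynamic programs.

Let $p^\circ=p_s-\beta e_s=\gamma q/d(s)$. By Lemmas 4.2 and 4.3 and the identity $\|q-q_D\|_1=d(s)b_s(D)$, w.h.p.
$$\Big\|\frac{\gamma a}{d(s)}-p^\circ\Big\|_\infty\le\frac{18L\eta}{d(s)}+b_s(D)+r_s(\kappa)+O(n^{-3}). \tag{6}$$
We have $L\eta=O(L^4\Delta/\varepsilon)$. Also $\Delta=O(L\kappa/D)$ in the joint case, and $\Delta=O(L\kappa(\alpha+1/D))$ otherwise. The term $n^{-3}$ is absorbed because $d(s)D\le n^2$. This proves the joint bound.

For the non-joint bound, note that a walk ending at $t$ either stops during one of its first $\kappa$ visits to $t$ or visits $t$ more than $\kappa$ times. Hence $p^\circ(t)\le p_s(t)\le\beta\kappa+r_s(\kappa)$. Apply Lemma 2.5 with numerator $\gamma a(t)$, $x=p^\circ(t)$ and $h=\beta\kappa$. The error is at most twice the right side of (6), plus $2\theta\beta\kappa/d(s)+3r_s(\kappa)$. This is within the stated bound.

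For the last claim, choose $D$ by Lemma 3.4 with $K=32L^5\kappa/\varepsilon$, and run Algorithm 1 with budget $\varepsilon/2$. ∎

**Corollary 4.5.** Let $\kappa=\lceil4L(1+\frac1{\alpha D})\rceil$. If the minimum degree is at least $D$, then w.h.p. Algorithm 1 has error
$$O\Big(\frac{L^6}{\varepsilon}\Big(\frac1{D^2}+\frac1{\alpha D^3}\Big)\Big)\ \text{ (joint)},\qquad O\Big(\frac{L^6}{\varepsilon}\Big(\frac\alpha D+\frac1{\alpha D^3}\Big)\Big)\ \text{ (non-joint)}.$$

*Proof.* Here $b_s(D)=0$. Let $g=1+1/(\alpha D)$. By Fact 2.2(b), the walk from any node returns to it with probability at most $1-1/g$. Therefore $r_s(\kappa)\le n(1-1/g)^\kappa\le n^{-3}$. Apply Theorem 4.4 with $d(s)\ge D$. For the non-joint bound, use $(\alpha+1/D)g\le2(\alpha+1/(\alpha D^2))$. ∎

**Remark 4.6.** Let $\alpha\le1/2$ and $n\ge3(D+1)$. Together with the trivial bound $1/D$, Theorem A.1 shows that the optimal joint error on graphs of minimum degree $D$ is
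$$\tilde\Theta\Big(\min\Big\{\frac1D,\ \frac1{\varepsilon D^2}+\frac1{\varepsilon\alpha D^3}\Big\}\Big).$$
The non-joint bound is tight in the same sense when $\varepsilon$ is constant or $\alpha\le1/D$.

## 5 Differentially Private PPR for All Sources

Graph embeddings and graph neural networks use the PPR vector of every node. Composing $n$ single-source algorithms would divide the privacy budget among them. Lemma 3.2 already sums over starting nodes, so no such division is needed.

**Theorem 5.1.** There is an $\varepsilon$-DP algorithm that outputs estimates of all $n$ PPR vectors. On every graph, w.h.p. the estimate of every non-isolated source $s$ has error $O\big(\frac{\log n}{\varepsilon\alpha\,d(s)}\big)$.

*Proof.* Take $U=V$, $B=\emptyset$, $N=\infty$ and vector payoffs $\phi(v)=e_v$. Then $0\le F(u)\le p_u$ entrywise, and $\|F(u)-p_u\|_1\le n^{-4}$. By Lemma 3.2, the matrix with rows $d(u)F(u)$ has sensitivity at most $2+4/\beta\le6/\beta$.

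Release the noisy degrees $w$ and the matrix $Q(u,t)=d(u)F(u)_t+Z_{ut}$, with independent $Z_{ut}\sim\mathrm{Lap}(12/(\beta\varepsilon))$. The pair $(Q,w)$ is $\varepsilon$-DP. Estimate $p_s(t)$ by $\mathrm{clip}_{[0,1]}(Q(s,t)/w(s))$. All $|Z_{ut}|$ are $O(\log n/(\varepsilon\alpha))$ w.h.p., so Lemma 2.5 with $h=1$ gives the bound. ∎

Each user can refine this public release using its own edges, as in the billboard method of [10].

**Theorem 5.2.** For every $D$ there is a fully joint $\varepsilon$-DP algorithm with the following guarantee. If the minimum degree is at least $D$, then w.h.p. all sources have error $O\big(\frac{\log n}{\varepsilon\alpha D^{3/2}}\big)$.

*Proof.* If $D<2\theta$, give each user $s$ the vector $\beta e_s$. Its error is at most $1/D\le2\theta/D^2$.

Otherwise, compute $(Q,w)$ as above and give $s$ the vector
$$\beta e_s+\frac{\gamma}{d(s)}\sum_{u\sim s}\frac{Q(u,\cdot)}{w(u)}.$$
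Changing the edge $\{x,y\}$ leaves the neighbor lists of all other users fixed. Their outputs are therefore jointly a post-processing of $(Q,w)$, which proves privacy.

Under (2), we have $w(u)\ge D/2$ for all $u$. Write
$$\frac{Q(u,t)}{w(u)}-F(u)_t=\frac{Z_{ut}}{w(u)}+F(u)_t\,\frac{d(u)-w(u)}{w(u)},$$
and average over $u\sim s$. By Fact 2.2(b), the second term contributes at most $2\theta/D^2$. Given $w$, the average of the first term is a sum of independent Laplace variables with $\nu\le24/(\beta\varepsilon D\sqrt{d(s)})$. Apply Fact 2.1 with $x=3\ln n$, take a union bound over $(s,t)$, and use (1). ∎

For constant $\alpha\le1/2$ and constant $\varepsilon\le1/4$, Theorem A.2 shows that the exponent $3/2$ is optimal. Thus the $D^{-2}$ rate of [7] cannot be attained when users may collude.

## 6 Conclusion

Stopping random walks at previously released values gives private PPR with guarantees on every graph. On graphs of a given minimum degree, it attains the optimal joint error up to logarithmic factors.

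**Limitations.** Corollary 4.5 loses a factor $L^6$, so Theorems 3.5 and 5.1 are preferable when $\min\{1/\alpha,D\}$ is small. In the non-joint case with $\alpha>1/D$, our bounds leave a gap of up to $1/\varepsilon$. We have not determined the dependence on $\alpha$ and $\varepsilon$ under fully joint DP. The parameter $\kappa$ must be supplied, and we have not evaluated the algorithms experimentally.

## A Tightness of the Error Bounds

In this appendix $\alpha\le1/2$, so $\gamma\ge1/3$. The first bound holds even for $(\varepsilon,\delta)$-DP, which allows an additive $\delta$ in Definition 2.3.

**Theorem A.1.** Let $n\ge3(D+1)$ and $\delta\le\varepsilon/10$. Suppose a joint $(\varepsilon,\delta)$-DP algorithm has error at most $\zeta$ with probability at least $0.9$ on every graph of minimum degree at least $D$. Then
$$\zeta=\Omega\Big(\min\Big\{\frac1D,\ \frac1{\varepsilon D^2}+\frac1{\varepsilon\alpha D^3}\Big\}\Big).$$
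If the algorithm is $(\varepsilon,\delta)$-DP, then also $\zeta=\Omega(\alpha/D)$.

*Proof.* Let $G_0$ consist of three disjoint cliques: $A\ni s$ and $C\ni t$, each with $D+1$ nodes, and a clique on the remaining nodes. In $G_0$ we have $p_s(t)=0$. Put $k=\min\{D,\lfloor1/\varepsilon\rfloor\}$. Form $G_1$ by joining $t$ to $k$ distinct nodes $u_1,\dots,u_k\in A\setminus\{s\}$.

Let $p$ be the PPR vector of $s$ in $G_1$, and let $f(v)=p(v)/d(v)$. Then
$$p(v)=\beta\mathbf 1[v=s]+\gamma\sum_{u\sim v}f(u). \tag{7}$$
Degrees in $A\cup C$ lie between $D$ and $2D$. For $v$ in a clique $S\in\{A,C\}$, equation (7) gives
$$2p(v)\ge p(v)+f(v)\ge\gamma\sum_{u\in S}f(u)\ge\frac{p(S)}{6D}.$$
Thus $p(v)\ge p(S)/(12D)$. If $p(C)\ge1/2$, we get $p(t)\ge1/(24D)$.

Otherwise $p(A)\ge1/2$, and the flow into $C$ satisfies
$$J:=\gamma\sum_{i}f(u_i)\ge\frac{k}{144D^2}.$$
By (7), $p(t)\ge J$. Summing (7) over $C$ gives
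$$J=\beta p(C)+\gamma kf(t)\le(12\beta D+k/D)\,p(t).$$
In both cases,
$$p(t)=\Omega\Big(\min\Big\{\frac1D,\ \frac k{D^2}+\frac k{\alpha D^3}\Big\}\Big).$$

The two graphs differ in $k\le1/\varepsilon$ protected edges. Applying the privacy inequality $k$ times shows that every event satisfies $\Pr_{G_1}\le e\Pr_{G_0}+e/10$. Consider the event that the estimate at $t$ exceeds $p(t)/2$. If $\zeta<p(t)/2$, we would get $0.9\le e/10+e/10$, which is false. The first bound follows, since $k=D$ or $k\ge1/(2\varepsilon)$.

For the second bound, let $G_1$ be $G_0$ with the single edge $\{s,t\}$ added. Then $p(t)\ge\beta\gamma/(D+1)$, and the same argument applies. ∎

The second bound adapts the Hadamard reconstruction attack of [6].

**Theorem A.2.** Let $D$ be a power of two, $n=6D$ and $\varepsilon\le1/4$. Suppose that on every graph of minimum degree at least $D$, a fully joint $\varepsilon$-DP algorithm gives all sources error at most $\zeta$ with probability at least $0.9$. Then $\zeta=\Omega(\alpha D^{-3/2})$.

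*Proof.* Let $m=2D$, and let $H$ be an $m\times m$ Hadamard matrix whose first row is all ones. Draw $D$ independent uniform signs, and list each followed by its negative to form $\chi\in\{\pm1\}^m$. Then $(H\chi)_1=0$.

The nodes are $u_1,\dots,u_m$, the sources $s_i^+,s_i^-$ for $2\le i\le m$, and two targets $t^+,t^-$. Join $u_j$ to $s_i^{H_{ij}}$ for every $i\ge2$, and to $t^{\chi_j}$. Each $u_j$ has degree $m$, and every other node has degree $D$.

The function $h(v)=p_v(t^+)-p_v(t^-)$ is the unique solution of $h=\beta(e_{t^+}-e_{t^-})+\gamma Ph$. Using $H^\top H=mI$, direct substitution shows that
$$h(u_j)=\mu\chi_j,\qquad h(t^\pm)=\pm(\beta+\gamma\mu),\qquad h(s_i^\pm)=\pm\frac{\gamma\mu}{m}(H\chi)_i,$$
where $\mu=\beta\gamma/(m-2\gamma^2)\ge\beta\gamma/m$.

Suppose $\zeta\le\beta\gamma^2m^{-3/2}/20$. With probability at least $0.9$, the outputs of the sources then give a vector $v$ with $\|v-H\chi\|_\infty\le\sqrt m/10$. In that case $\|H^\top v/m-\chi\|_2^2\le m/100$, so rounding to signs recovers at least $98\%$ of the $D$ independent signs. The expected fraction recovered is therefore at least $0.88$.

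On the other hand, flipping one of the signs changes four edges, none incident to a source. By fully joint privacy, each sign is guessed correctly with probability at most $e^{4\varepsilon}/(1+e^{4\varepsilon})<0.74$. This is a contradiction. ∎

## B Proofs of Lemmas 2.5 and 3.4

*Proof of Lemma 2.5.* Let $x_0=\min\{x,h\}$ and $\hat x=\mathrm{clip}_{[0,h]}(a/w)$. If $d<2\theta$, then $|\hat x-x_0|\le h\le2\theta h/d$. Otherwise $w\ge d/2$, and
$$|\hat x-x_0|\le\frac{|a-wx_0|}{w}\le\frac2d\big(|a-dx|+d(x-x_0)+\theta h\big).$$
In both cases, adding $x-x_0=(x-h)_+$ gives the claim. ∎

*Proof of Lemma 3.4.* Let $\psi(D)=\sum_{u\sim s}(D-d(u))_+=d(s)\,D\,b_s(D)$. The goal is to minimize $(K+\psi(D))/D$. Each $\psi(D)$ has joint sensitivity at most $2$. Also $\psi(1)=0$, and $\psi(D)/D$ is nondecreasing.

Give each $D<n$ the score $\max\{\psi(D)-K,\ K-\psi(D+1)\}$, and give $D=n$ the score $\psi(n)-K$. The largest $D\in[n]$ with $\psi(D)\le K$ has score at most $0$. With budget $\varepsilon/2$, the exponential mechanism w.h.p. returns $\hat D$ of score at most $16\ln(n)/\varepsilon\le K/2$. Then $\psi(\hat D)\le3K/2$, so the objective at $\hat D$ is at most $5K/(2\hat D)$.

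For $D\le\hat D$, the objective is at least $K/\hat D$. For $D>\hat D$, we have $\hat D<n$ and hence $\psi(\hat D+1)\ge K/2$. The objective is then at least $\psi(\hat D+1)/(\hat D+1)\ge K/(4\hat D)$. In both cases the ratio is at most $10$. ∎
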